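# A sampled feasible directions method for smooth-minus-convex optimization over polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized feasible directions search (RFDS) of Beck and Hallak minimizes a continuously differentiable function minus a convex one over a polyhedron by cycling through $s$ directions. After $K$ cycles its optimality measure is $O(s/K)$ in expectation, and its accumulation points are stationary. Under the same assumptions, and with twice as many line searches per cycle, we remove the factor $s$. Accuracy $\varepsilon$ then costs $O(s/\varepsilon)$ line searches in expectation and $O(s^2/\varepsilon)$ in every realization. For symmetric direction sets and polyhedra containing a large enough ball, these bounds are optimal among randomized and deterministic algorithms, respectively, that return a point no worse than the initial one. The directions can also be generated locally, and $2n$ of them suffice if the active constraints are always linearly independent. If the objective is definable and its smooth part has a locally Lipschitz gradient, every run with an accumulation point converges. For RFDS this holds almost surely, but it can fail for particular orders, even with a bilinear objective.

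**Keywords:** Feasible directions, Nonsmooth optimization, Directional stationarity, Oracle complexity, Convergence analysis

## 1. Introduction

### 1.1. Problem formulation

We study the problem

$$\min\{f(x):=h(x)-g(x): x\in C\},\qquad C=\{x\in\mathbb R^n: Ax\le b\}.\tag{P}$$

The standing assumptions are those of Beck and Hallak [4]:

1. $C\neq\emptyset$ and $\bar f:=\inf_C f>-\infty$;
2. $h:\mathbb R^n\to\mathbb R$ is of class $C^1$;
3. $g$ is a finite convex function on $\mathbb R^n$.

The goal is a stationary point, that is, a point with no feasible direction of negative slope.

The RFDS method of [4] precomputes a *complete feasible directions set* $V_C$, consisting of $s$ unit vectors that include generators of every cone of feasible directions. A cycle performs one line search, with regularization parameter $\gamma$, along each of them. Let $\mathcal O(x)$ be the sum of the squared stepsizes of the $s$ line searches from $x$, and let $\Delta=f(x^0)-\bar f$. Theorem 5.1 of [4] states that

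$$\min_{k\in[K]}\mathbb E\,\mathcal O(x^k)\le\frac{2s\Delta}{\gamma K},\tag{1.1}$$

and Theorem 5.2 of [4] states that all accumulation points are stationary. Accuracy $\varepsilon$ is thus guaranteed after $O(s^2\Delta/(\gamma\varepsilon))$ line searches, where $s$ may be exponential in $n$.

**Literature.** The earlier greedy and random methods of [3] use only the directions determined by nearly active constraints. They require a tolerance that depends on the unknown limit, and they come with no rate. Greenstein and Hallak [10] recently extended [4] to convex feasible sets. Their method searches all its directions from the current point and takes the best step. They obtain an $O(1/K)$ rate for the corresponding measure and, under curvature and Lipschitz assumptions, bounds on directional derivatives. Accumulation points are stationary almost surely, through the exploration step of [9].

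For difference-of-convex programs, methods that reach directional stationarity go back to [17]. Convergence of the whole sequence is proved in [12] under Łojasiewicz inequalities, and linear convergence in [6] under error bounds. In both results the subtracted function is a finite maximum of smooth functions.

We introduce the *sampled feasible directions search* (SFDS), which uses $2s$ line searches per cycle, and prove the following.

- **Rate (Theorems 5.1 and 5.2).** Under assumptions 1–3, bound (1.1) holds without the factor $s$. Accumulation points are stationary in every realization.
- **Optimality (Theorem 6.1).** Suppose that $V_C=-V_C$, $s\ge6$, and $C$ contains the ball of radius $2\sqrt{\Delta/\gamma}$ about $x^0$. For small $\varepsilon$, finding $x$ with $f(x)\le f(x^0)$ and $\mathcal O(x)\le\varepsilon$ takes $\Theta(s\Delta/(\gamma\varepsilon))$ line searches with randomization and $\Theta(s^2\Delta/(\gamma\varepsilon))$ without it. The hard instances obey no uniform Lipschitz bound, and (1.1) assumes none.
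- **Local directions (Section 3.1 and Corollary 5.1).** Theorems 5.1 and 5.2 also hold for locally generated directions, with $\mathcal O$ computed from them. If the active constraints are always linearly independent, one can take $s=2n$. When $\nabla h$ is Lipschitz, we also obtain a deterministic $O(1/K)$ rate for a KKT residual that does not refer to the directions.
- **Convergence of the iterates (Theorem 5.3).** Suppose that $f$ is definable and $\nabla h$ is locally Lipschitz. Then every run of SFDS with an accumulation point converges, with no finite-max structure required of $g$. For RFDS the same is true almost surely, but not for every order (Proposition 5.1).

The ingredients of the method are known: sampling with replacement [16], reporting a random iterate [7], a greedy step [3,10], and generators for all nearly active sets of constraints [13] (see [8] for complexity in the smooth case). In particular, the pathwise bound in Theorem 5.1 is the usual greedy estimate. Most of the work lies in Theorem 4.1, Proposition 5.1 and the lower bounds. The latter adapt the hidden-path and adversary arguments used for local search on graphs [1,14].

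**Notation.** We write $[l]=\{1,\dots,l\}$, $\|\cdot\|$ for the Euclidean norm, $B[x,\rho]$ for a closed ball, and $e_i$ for the coordinate vectors. The rows $a_1,\dots,a_m$ of $A$ are scaled to unit norm, and we assume $\Delta>0$. All algorithms and selection rules are Borel measurable.

## 2. Mathematical preliminaries: faces, stationarity and definable functions

Let $\sigma(x)=b-Ax$ be the vector of slacks and $I(x)=\{j:\sigma_j(x)=0\}$. The cone of feasible directions at $x\in C$ is $D_x=\{d:a_j^Td\le0,\ j\in I(x)\}$.

**Definition 2.1** *(Stationarity).* A point $x\in C$ is stationary if $f'(x;d)\ge0$ for all $d\in D_x$.

The Clarke subdifferential of $f$ is $\partial f(x)=\nabla h(x)-\partial g(x)$, and

$$f'(x;d)=\min_{p\in\partial f(x)}\langle p,d\rangle.\tag{2.1}$$

Hence it is enough to test stationarity on a set that positively spans $D_x$, as observed in [3].

For $x\in C$ and $\tau\ge0$, define

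$$J(x,\tau)=\{j:\sigma_j(x)\le\tau\},\qquad F(x,\tau)=\{y\in C:\sigma_j(y)=0\text{ for all }j\in J(x,\tau)\}.$$

The sets $F(x,\tau)$ are faces of $C$, possibly empty, and they shrink as $\tau$ grows. For a nonempty face $F$, let $I(F)$ be the set of constraints active on all of $F$, and let $D_F=\{d:a_j^Td\le0,\ j\in I(F)\}$.

**Lemma 2.1.** *There are $\tau_0,H>0$ such that, for all $x\in C$ and $\tau\in[0,\tau_0]$, the face $F(x,\tau)$ is nonempty and $\operatorname{dist}(x,F(x,\tau))\le H\tau$.*

**Proof.** Suppose that the constraints in $J$ are never simultaneously active on $C$. Then the linear program $\min_{y\in C}\max_{j\in J}\sigma_j(y)$ attains a positive value. Choose $\tau_0$ below these finitely many values. The distance estimate is Hoffman's bound [11], applied to the finitely many systems that define the faces. □

"Definable" means definable in an o-minimal structure on the real field. Semialgebraic functions are examples. We use the following result of [5, Corollary 9 and Theorem 14]; see [2] for the concavity of $\varphi$.

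**Theorem 2.1** *(Kurdyka–Łojasiewicz inequality). A locally Lipschitz definable function $\Phi:\mathbb R^N\to\mathbb R$ has finitely many Clarke critical values. For every bounded set $Z$ and every $c\in\mathbb R$, there are $\rho>0$ and a continuous concave $\varphi:[0,\rho]\to\mathbb R_+$, of class $C^1$ on $(0,\rho)$ with $\varphi'>0$, such that*

$$\varphi'(\Phi(z)-c)\,\|\xi\|\ge1\quad\text{whenever } z\in Z,\ \ 0<\Phi(z)-c<\rho,\ \ \xi\in\partial\Phi(z).$$

## 3. The sampled feasible directions search (SFDS) method

### 3.1. Direction rules

**Definition 3.1** *(Direction rule).* A direction rule of size $s$ assigns to each $x\in C$ unit vectors $v_1(x),\dots,v_s(x)$, taken from one finite set, with the following property. For every nonempty face $F=F(x,\tau)$, $\tau\ge0$, the vectors $v_i(x)$ lying in $D_F$ positively span $D_F$.

The finite set need not be computed. By finiteness and Carathéodory's theorem, there is a constant $\beta$, independent of $x$ and $\tau$, such that each $d\in D_F$ is a nonnegative combination of these vectors with coefficient sum at most $\beta\|d\|$.

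**Example 3.1** *(Complete sets).* A complete feasible directions set $V_C$ is a constant direction rule, since $D_F=D_z$ for $z$ in the relative interior of $F$.

**Example 3.2** *(Nondegenerate polyhedra, cf. [13]).* Suppose that the active rows are linearly independent at every point of $C$. Let $J^*$ be the largest set $J(x,\tau)$ whose face is nonempty. It can be found by solving at most $n$ linear feasibility problems. Append to the rows indexed by $J^*$ a fixed orthonormal basis of their orthogonal complement, and call the resulting square matrix $B$.

If $J(x,\tau)\subseteq J^*$ and $F=F(x,\tau)$, then independence gives $I(F)=J(x,\tau)$. Thus $D_F$ is described by sign conditions on coordinates of $Bd$. The normalized columns of $B^{-1}$ and their negatives therefore form a rule of size $2n$.

**Example 3.3** *(A perturbed box).* Let

$$C=\{x:0\le x_n\le1,\ \ |x_i|\le1+x_n/(4n)\text{ for } i<n\}.$$

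This polytope is nondegenerate, so it has a rule of size $2n$. It also has $2^{n-1}$ edges with the directions $(\pm\frac1{4n},\dots,\pm\frac1{4n},1)$. Each orientation of an edge spans an extreme ray of the cone at one endpoint. Hence every complete set has at least $2^n$ elements.

Such a saving is not available on all polyhedra, because the size of a rule is at least the number of edges at any vertex.

### 3.2. The SFDS method

Fix a direction rule, $\gamma>0$ and $r\in(0,\infty]$. Let $\eta_i(x)$ be the smallest solution of the line search problem

$$\min\Big\{f(x+tv_i(x))+\frac\gamma2t^2:\ 0\le t\le r,\ x+tv_i(x)\in C\Big\},\tag{3.1}$$

and put $T_i(x)=x+\eta_i(x)v_i(x)$. Comparison with $t=0$ gives

$$f(x)-f(T_i(x))\ge\frac\gamma2\eta_i(x)^2.\tag{3.2}$$

**Algorithm 1: Sampled Feasible Directions Search (SFDS).**

> **Input:** $x^0\in C$. Set $w^0=x^0$. For $k=1,2,\dots$:
>
> 1. Draw $i_1,\dots,i_s,l$ from $[s]$, uniformly and independently of each other and of the past.
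> 2. Set $y_0=w^{k-1}$, and $y_j=T_{i_j}(y_{j-1})$ for $j=1,\dots,s$.
> 3. Set $x^k=y_{l-1}$ and compute $T_1(x^k),\dots,T_s(x^k)$.
> 4. Let $w^k$ be a point of lowest objective value among $y_s,T_1(x^k),\dots,T_s(x^k)$.

**Remark 3.1** *(The RFDS method).* RFDS uses the constant rule $V_C$. It obtains $x^{k+1}$ from $x^k$ by $s$ successive steps, one along each direction, using any solution of (3.1). The first direction is uniform and independent of the past. The order of the others is arbitrary.

## 4. The optimality measure

### 4.1. Definition

**Definition 4.1.** For $x\in C$, let

$$\mathcal O(x)=\sum_{i=1}^s\eta_i(x)^2,\qquad \delta(x)=\max_{i\in[s]}\{f(x)-f(T_i(x))\}.$$

For the rule $V_C$, the function $\mathcal O$ is exactly the measure $\mathcal O^\gamma_{V_C,r}$ of [4]. Step 3 of SFDS computes $\mathcal O(x^k)$, so this value can serve as a stopping test. Every $t$ that is feasible in (3.1) satisfies

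$$f(x+tv_i(x))+\frac\gamma2t^2\ge f(x)-\delta(x).\tag{4.1}$$

### 4.2. Relation to the KKT residual

Define

$$\mathcal R(x)=\sup_{p\in\partial f(x)}\ \inf_{\lambda\ge0}\big\{\|p+A^T\lambda\|^2+\lambda^T\sigma(x)\big\}.$$

For $y\in C$ we have $A(y-x)\le\sigma(x)$, so (2.1) gives

$$f'(x;y-x)\ge-\sqrt{\mathcal R(x)}\,\|y-x\|-\mathcal R(x).$$

Together with Farkas' lemma, this shows that $\mathcal R$ vanishes exactly at stationary points.

The next theorem bounds $\mathcal R$ in terms of $\delta$. The proof of Theorem 5.3 needs the complementarity term to be of order $\tau^2$, although the slacks involved may be of order $\tau$. Put $\bar\tau=\min\{1,r,\tau_0\}$.

**Theorem 4.1.** *Let $x\in C$, let $\nabla h$ be $L$-Lipschitz on $C\cap B[x,1]$, and put $\Lambda=L+\gamma$. Suppose that $0<\tau\le\bar\tau$ and $\delta(x)\le\Lambda\tau^2/2$. Let $z$ be the projection of $x$ onto $F=F(x,\tau)$. Then for each $p\in\partial f(x)$ there is $\lambda\ge0$, supported on $I(F)$, such that*

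$$\|p+A^T\lambda\|\le\beta\Lambda\tau,\qquad \langle p,x-z\rangle\le2n\beta H\Lambda\tau^2,\qquad \lambda^T\sigma(x)\le(2n+1)\beta H\Lambda\tau^2.\tag{4.2}$$

*Moreover, $\|\lambda\|\le\beta'\|p\|$, where $\beta'$ depends only on $A$.*

**Proof.** Let $v=v_i(x)$ and $0<t\le\tau$, and suppose that $x+tv\in C$. The descent lemma and the convexity of $g$ give $f(x+tv)\le f(x)+t\langle p,v\rangle+Lt^2/2$. Combining this with (4.1) yields $-\langle p,v\rangle\le\Lambda\tau^2/t$.

Now let $0\le t'\le t$, and suppose that no slack of $x$ lies in the open interval $(t',t)$. Every unit vector $v\in D_{F(x,t')}$ then satisfies $x+tv\in C$. Indeed, $a_j^Tv\le0$ for $j\in J(x,t')$, and all other slacks are at least $t$. By the definition of $\beta$,

$$-\langle p,d\rangle\le\frac{\beta\Lambda\tau^2}{t}\|d\|\qquad\text{for all }d\in D_{F(x,t')}.\tag{4.3}$$

Moreau's decomposition gives $-p=d+A^T\lambda$, where $d\in D_F$, the vector $\lambda\ge0$ is supported on $I(F)$, and $d\perp A^T\lambda$. By Carathéodory's theorem, we may assume that the rows in the support of $\lambda$ are independent. Then $\|\lambda\|\le\beta'\|A^T\lambda\|\le\beta'\|p\|$. Taking $t'=t=\tau$ in (4.3) gives

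$$\|d\|^2=-\langle p,d\rangle\le\beta\Lambda\tau\|d\|,$$

which is the first inequality in (4.2).

For the second, let $0=t_0<t_1<\dots<t_l=\tau$ list $0$, $\tau$ and all slacks of $x$ between them. Let $z_i$ be the projection of $x$ onto $F(x,t_i)$, so that $z_0=x$ and $z_l=z$. We have $z_i-z_{i-1}\in D_{F(x,t_{i-1})}$, and Lemma 2.1 gives $\|z_i-z_{i-1}\|\le2Ht_i$. Applying (4.3) with $(t',t)=(t_{i-1},t_i)$, we obtain

$$\langle p,z_{i-1}-z_i\rangle\le2\beta H\Lambda\tau^2.$$

The points $z_{i-1}$ and $z_i$ differ only if the dimension of the face drops, which happens at most $n$ times. Summing over those indices proves the second inequality.

Finally, the constraints in $I(F)$ are active at $z$. Therefore

$$\lambda^T\sigma(x)=\langle A^T\lambda,z-x\rangle=\langle p+d,x-z\rangle\le2n\beta H\Lambda\tau^2+\beta\Lambda\tau\cdot H\tau.\qquad\square$$

## 5. Convergence analysis

We first establish the rates, and then study the limits of the iterates. Write $\Delta_k=f(x^k)-f(x^{k+1})$.

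**Lemma 5.1.** *Every realization of SFDS satisfies, for $k\ge1$,*

$$\delta(x^k)\le\Delta_k,\qquad \|x^{k+1}-x^k\|^2\le\frac{4s}\gamma\Delta_k.$$

*Moreover, $f(x^k)\le f(x^0)$ and $\sum_{k\ge1}\Delta_k\le\Delta$.*

**Proof.** By (3.2) and Step 4, $f(x^{k+1})\le f(w^k)\le f(x^k)-\delta(x^k)$. The point $w^k$ is reached from $x^k$ by at most $s$ successive line search steps, and so is $x^{k+1}$ from $w^k$. The second inequality follows from (3.2) and the Cauchy–Schwarz inequality. The remaining claims follow from $f(x^1)\le f(x^0)$. □

**Theorem 5.1** *(Rate). Under assumptions 1–3, SFDS with any direction rule of size $s$ satisfies*

$$\sum_{k=1}^\infty\mathbb E\,\mathcal O(x^k)\le\frac{2\Delta}\gamma,\qquad\text{and hence}\qquad\min_{k\in[K]}\mathbb E\,\mathcal O(x^k)\le\frac{2\Delta}{\gamma K}.\tag{5.1}$$

*In every realization, $\sum_{k\ge1}\mathcal O(x^k)\le2s\Delta/\gamma$. If the method stops once $\mathcal O(x^k)\le\varepsilon$, the number of line searches is at most*

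$$2s\Big(1+\frac{2\Delta}{\gamma\varepsilon}\Big)\ \text{ in expectation},\qquad 2s\Big(1+\frac{2s\Delta}{\gamma\varepsilon}\Big)\ \text{ in every realization}.\tag{5.2}$$

**Proof.** In cycle $k$, the index $l$ is independent of $y_0,\dots,y_s$, and $i_j$ is independent of $y_{j-1}$. By (3.2) and $f(w^k)\le f(y_s)$,

$$\mathbb E\,\mathcal O(x^k)=\frac1s\sum_{j=1}^s\mathbb E\,\mathcal O(y_{j-1})=\sum_{j=1}^s\mathbb E\,\eta_{i_j}(y_{j-1})^2\le\frac2\gamma\,\mathbb E\big[f(w^{k-1})-f(w^k)\big].$$

Summation gives (5.1). By (3.2) we also have $\mathcal O(x^k)\le2s\delta(x^k)/\gamma$, so Lemma 5.1 gives the pathwise bound. The stopping index $k_\varepsilon$ satisfies $(k_\varepsilon-1)\varepsilon\le\sum_{k\ge1}\mathcal O(x^k)$, and a cycle uses $2s$ line searches. This proves (5.2). □

**Corollary 5.1.** *Let $\nabla h$ be $L$-Lipschitz on $C$, put $\Lambda=L+\gamma$, and let $K\ge2\Delta/(\Lambda\bar\tau^2)$. Every realization of SFDS satisfies*

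$$\min_{k\in[K]}\mathcal R(x^k)\le\frac{2\beta\,(\beta\Lambda+(2n+1)H)\,\Delta}{K}.$$

**Proof.** Some $k\in[K]$ has $\delta(x^k)\le\Delta/K$. Apply Theorem 4.1 with $\tau^2=2\Delta/(\Lambda K)$. □

**Example 5.1** *(The constants for nondegenerate polyhedra).* In Example 3.2, suppose that all matrices of active rows have singular values at least $1/\kappa$, where $\kappa\ge1$. Since $\|B\|\le\sqrt n$ and $\|B^{-1}\|\le\kappa$, we may take $\beta=n\kappa$.

The projection $z$ of $x$ onto $F(x,\tau)$ satisfies $x-z=\sum_{j\in I(z)}\mu_ja_j$, with $\mu_j\ge0$ for $j\notin J(x,\tau)$. Hence

$$\|x-z\|^2=-\sum_j\mu_j\sigma_j(x)\le\tau\sqrt n\,\kappa\|x-z\|,$$

and we may take $H=\sqrt n\,\kappa$.

In Example 3.3, each normalized row is within $1/(4n)$ of a signed coordinate vector, so $\kappa=4/3$ is valid. Two opposite constraints cannot both have slack at most $1/3$, so $\tau_0=1/3$ is valid. Corollary 5.1 thus gives $\mathcal R\le\varepsilon$ after a number of line searches polynomial in $n$, whereas a single RFDS cycle has at least $2^n$ directions.

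**Theorem 5.2** *(Subsequence convergence). Under assumptions 1–3, for any direction rule and in every realization of SFDS, all accumulation points of $\{x^k\}$ are stationary.*

**Proof.** Let a subsequence converge to $x^*$. After refining it, we may assume that the directions $v_i(x^k)=v_i$ are constant along it. Choose a finite $\tau\in(0,r]$ with $2\tau\le\sigma_j(x^*)$ for all $j\notin I(x^*)$.

Once $\|x^k-x^*\|<\tau$, we have $J(x^k,\tau)=I(x^*)$. The vectors $v_i\in D_{x^*}$ therefore positively span $D_{x^*}$, and each of them satisfies $x^k+tv_i\in C$ for $t\in[0,\tau]$. Since $\delta(x^k)\to0$, passing to the limit in (4.1) gives

$$f(x^*+tv_i)+\frac\gamma2t^2\ge f(x^*)\qquad\text{for }t\in[0,\tau].$$

Thus $f'(x^*;v_i)\ge0$ for these vectors, and (2.1) completes the proof. □

To prove convergence of the whole sequence, we transfer Theorem 2.1 to $\delta$ by means of squared slack variables.

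**Lemma 5.2.** *Let $f$ be definable and $\nabla h$ locally Lipschitz. Then $f$ takes finitely many values at the stationary points of (P). For every compact $X\subseteq C$ and every $c\in\mathbb R$, there are $\rho$ and $\varphi$ as in Theorem 2.1 such that*

$$\varphi'(f(x)-c)^2\,\delta(x)\ge1\qquad\text{whenever }x\in X,\ \ 0<f(x)-c<\rho.\tag{5.3}$$

**Proof.** The function $\Phi(x,u,\lambda)=f(x)+\sum_j\lambda_j(u_j^2-\sigma_j(x))$ is locally Lipschitz and definable. If $u_j=\sqrt{\sigma_j(x)}$ for all $j$, then $\Phi(x,u,\lambda)=f(x)$, and for $p\in\partial f(x)$,

$$\xi=\big(p+A^T\lambda,\ (2\lambda_ju_j)_j,\ 0\big)\in\partial\Phi(x,u,\lambda).$$

At a stationary point, Farkas' lemma provides $\lambda$ with $\xi=0$. This proves the first claim.

Choose $L$ so that Theorem 4.1 applies at all $x\in X$, and suppose that $\delta(x)\le\Lambda\tau^2/2$ with $0<\tau\le\bar\tau$. Since $\partial f$ is bounded on $X$, the resulting triples $(x,u,\lambda)$ lie in a fixed bounded set. Moreover,

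$$\|\xi\|^2\le\|p+A^T\lambda\|^2+4\|\lambda\|\,\lambda^T\sigma(x)\le c_1^2\tau^2$$

for a constant $c_1$ independent of $x$ and $\tau$. Theorem 2.1 gives $c_1\tau\,\varphi'(f(x)-c)\ge1$ when $0<f(x)-c<\rho$. Let $\tau$ decrease to $\sqrt{2\delta(x)/\Lambda}$ and rescale $\varphi$. This proves (5.3) when $\delta(x)\le\Lambda\bar\tau^2/2$. Adding a large enough linear term to $\varphi$ covers the remaining points. □

Part (a) below follows the finite-length argument of [2], and part (c) is in the spirit of [15].

**Theorem 5.3** *(Convergence of the iterates). Let $f$ be definable and $\nabla h$ locally Lipschitz.*

*(a) In every realization of SFDS, if $\{x^k\}$ has an accumulation point, then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k$ converges to a stationary point.*

*(b) The same implication holds for RFDS with probability one.*

*(c) If $h$ is quadratic and $g$ is a finite maximum of convex quadratics, the convergence in (a) is R-linear.*

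**Proof.** (a) Let $x^*$ be an accumulation point and $c=f(x^*)$, so that $f(x^k)\downarrow c$. If $f(x^k)=c$ for some $k$, the sequence is eventually constant. Suppose this does not happen. Choose an integer $N\ge\|x^*\|+1$ and apply Lemma 5.2 to $X=C\cap B[0,N]$. Put

$$\mathcal K=\{k\ge1:x^k\in X,\ 0<f(x^k)-c<\rho\},\qquad\omega_k=\varphi'(f(x^k)-c).$$

For $k\in\mathcal K$, concavity gives $\omega_k\Delta_k\le\varphi(f(x^k)-c)-\varphi(f(x^{k+1})-c)$. Using this and (5.3),

$$\sum_{k\in\mathcal K}\omega_k\Delta_k<\infty,\qquad 2\sqrt{\Delta_k}\le\omega_k\Delta_k+\frac1{\omega_k}\le\omega_k\Delta_k+\omega_k\delta(x^k).\tag{5.4}$$

Since $\delta(x^k)\le\Delta_k$, we also have

$$\sum_{k\in\mathcal K}\omega_k\delta(x^k)<\infty.\tag{5.5}$$

By Lemma 5.1, the steps starting in $X$ therefore have finite total length. Choose $k_0$ such that $\|x^{k_0}-x^*\|<1/2$ and the tail of this total from $k_0$ is below $1/2$. By induction, all later iterates lie in $C\cap B[x^*,1]\subseteq X$. Hence the sequence has finite length, and its limit is stationary by Theorem 5.2.

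(b) By [4, Lemma 5.1 and Theorem 5.2], RFDS satisfies $\|x^{k+1}-x^k\|^2\le2s\Delta_k/\gamma$, and its accumulation points are stationary. By Lemma 5.2, only countably many pairs $(N,c)$ can arise in the argument above. Fix one. On the event $f(x^k)\downarrow c$, relation (5.4) still holds, so it suffices to prove (5.5) almost surely on that event.

Let $E_k$ be the event that the first direction searched from $x^k$ is the lowest-indexed one attaining $\delta(x^k)$. Its conditional probability is $1/s$. On $E_k$ we have $\Delta_k\ge\delta(x^k)$, since a larger solution of (3.1) gives a smaller value of $f$.

Put $\zeta_k=\min\{1,\omega_k\delta(x^k)\}$ for $k\in\mathcal K$, and $\zeta_k=0$ otherwise. By (5.4), $\sum_k\zeta_k\mathbf 1_{E_k}<\infty$. By the conditional Borel–Cantelli lemma, a series of adapted $[0,1]$-valued variables and the series of their conditional expectations converge on the same event, up to a null set. Thus $\sum_k\zeta_k/s<\infty$, which implies (5.5).

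(c) Write $f=\min_lf_l$, where each $f_l$ is $h$ minus a convex quadratic. If $\Delta_k=0$ for some $k\ge1$, then $T_i(x^k)=x^k$ for all $i$, and the sequence is eventually constant. Otherwise, for large $k$, apply Theorem 4.1 with $\tau_k=\sqrt{2\Delta_k/\Lambda}$ and $p=\nabla f_l(x^k)$, where $f_l(x^k)=f(x^k)$. It provides a face $F$ and a point $z^k\in F$ with $\|z^k-x^k\|\le H\tau_k$.

There are finitely many pairs $(l,F)$. Consider one that occurs infinitely often, and restrict $k$ accordingly. Then $x^*\in F$ and $f_l(x^*)=c$. Let $P$ be the orthogonal projector onto $\{d:a_j^Td=0,\ j\in I(F)\}$. By (4.2), $\|P\nabla f_l(z^k)\|=O(\tau_k)$, so $P\nabla f_l(x^*)=0$. With $Q=P\nabla^2f_l\,P$ and $d=z^k-x^*$, we have $Qd=P\nabla f_l(z^k)$. Therefore

$$f_l(z^k)-c=\tfrac12d^TQd\le\tfrac12\|Q^\dagger\|\,\|Qd\|^2=O(\tau_k^2),$$

where $Q^\dagger$ is the pseudoinverse. Also $f(x^k)-f_l(z^k)=\langle p,x^k-z^k\rangle+O(\tau_k^2)\le O(\tau_k^2)$ by (4.2).

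Consequently $f(x^k)-c\le c_2\Delta_k$ for some $c_2$ and all large $k$. The values converge geometrically, and by Lemma 5.1 so do the iterates. □

The exceptional event in (b) cannot be removed. Powell [18] showed that unregularized coordinate minimization can cycle. The next example cycles despite the regularization, because some descent directions are examined only when a constraint blocks them.

**Proposition 5.1.** *There are a bilinear objective on a box in $\mathbb R^6$, a complete feasible directions set, and a sequence of orders for which RFDS with $\gamma=1$ and $r=\infty$ does not converge.*

**Proof.** Let $C=[0,1]^4\times[-1,1]^2$ and $f(x)=\sum_{i=1}^4c_i(x)x_i$, where

$$c_1=30-x_5-7x_6,\quad c_2=30-7x_5-x_6,\quad c_3=60-c_1,\quad c_4=60-c_2.$$

All $c_i$ lie in $[22,38]$ on $C$. Define

$$Sx=(x_3,x_4,x_1,x_2,-x_5,-x_6),\qquad v=\frac{e_2-e_1}{\sqrt2},\qquad v'=\frac{e_3-2e_1}{\sqrt5}.$$

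Let $V_C$ consist of the twelve vectors $\pm e_i$ together with $\pm v,\pm Sv,v',Sv'$. This is a complete set in the sense of [4], since all eighteen vectors may be assigned to the interior points. The map $S$ preserves $f$, $C$ and $V_C$.

The objective is affine along each of these directions. A stepsize is therefore the negative part of the slope, truncated at the boundary of $C$. The slope along $v$ is $3\sqrt2(x_6-x_5)$, and the slope along $v'$ is at most $-6/\sqrt5$.

For $0<\theta\le1/8$ and $|t|\le3/4$, put $P(\theta,t)=(\theta,0,0,0,t,t+2\theta/3)$. At this point only $-e_1,e_5,e_6,v'$ have nonzero stepsizes. We use two kinds of cycles from $P(\theta,t)$. In each, the unlisted directions come first and cause no movement.

*Advancing cycle:* $e_5,\ v,\ -e_1,\ v',\ e_6,\ -v$. The first step raises $x_5$ by $\theta$. The slope along $v$ is then $-\sqrt2\theta$, so the second step changes $(x_1,x_2)$ to $(0,\theta)$. Now $-e_1$ and $v'$ are blocked. The step along $e_6$ raises $x_6$ by $\theta$. The slope along $-v$ is then $-2\sqrt2\theta$, so the last step restores $(x_1,x_2)=(\theta,0)$. The cycle ends at $P(\theta,t+\theta)$.

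*Switching cycle:* $e_5,\ v',\ -e_1,\ e_6$. The first step raises $x_5$ by $\theta$, and the second changes $(x_1,x_3)$ to $(0,\theta/2)$. Then $-e_1$ is blocked and $e_6$ has positive slope. The cycle ends at $SP(\theta/2,-t-\theta)$.

Start at $P(1/8,0)$, advance until $t\ge1/2$, and switch. At the switch, $1/2<t+\theta<3/4$. By symmetry the procedure can be repeated forever, with the orders transformed by $S$ after each switch. The coordinate $x_5^k$ is infinitely often at least $1/2$ and infinitely often at most $-1/2$. □

## 6. Lower bounds

We give the algorithm more information than (3.1) provides. A *query* is any line in $\mathbb R^n$, and the answer is the restriction of $f$ and all its derivatives to that line. The algorithm knows all the data except $f$. It *succeeds* if it returns $x\in C$ with $f(x)\le f(x^0)$ and $\mathcal O(x)\le\varepsilon$, where $\mathcal O$ is defined by $V_C$. In this section, $\Delta$ is a given upper bound on the initial gap.

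**Theorem 6.1** *(Optimality). Let $V_C=-V_C$ have $s\ge6$ elements. Suppose that $B[x^0,2\sqrt{\Delta/\gamma}]\subseteq C$ and $r\ge3\sqrt\varepsilon$. Consider the instances of (P) with $g=0$, $h\in C^\infty$ and $f(x^0)-\bar f\le\Delta$.*

*(a) If a randomized algorithm makes at most $N$ queries and succeeds with probability at least $1/2$ on each instance, then*

$$N+1\ge\frac s{24}\Big\lfloor\frac\Delta{5\gamma\varepsilon}\Big\rfloor.$$

*(b) If a deterministic algorithm makes at most $N$ queries and succeeds on each instance, then*

$$N+1\ge\frac s6\Big\lfloor\frac{s\Delta}{30\gamma\varepsilon}\Big\rfloor.$$

*(c) Suppose that, after its random first direction, RFDS searches the other directions in the order of a fixed list. On some instance, every realization has $\mathcal O(x^k)>\varepsilon$ for all $k<\frac17\lfloor s\Delta/(30\gamma\varepsilon)\rfloor$.*

By Markov's inequality, SFDS succeeds with probability at least $1/2$ within twice its expected cost. Thus, in this setting and as $\varepsilon\to0$, both bounds in (5.2) are optimal up to absolute constants. Part (c) shows that the factor $s$ in (1.1) cannot be removed by a better analysis valid for all orders. The symmetry assumption holds, for example, for the set of edge directions of a polytope.

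**Proof.** Assume $x^0=0$. Write $V_C=\{\pm u_1,\dots,\pm u_{q+1}\}$, so that $q=s/2-1\ge s/3$. Fix $\ell\in(0,\sqrt\varepsilon]$, to be chosen below, and put $M=\lfloor\Delta/(5\gamma\ell^2)\rfloor$. We may assume $M\ge1$.

*Step 1: a random tree.* Take a rooted tree of depth $M$ in which every node of depth below $M$ has $q$ children. Label the edges by elements of $[q+1]$ so that adjacent edges have different labels. Give each non-root node $\alpha$ an independent length $t_\alpha$, uniform on $[2\ell,3\ell]$.

Place the root at $0$. If $\alpha$ is joined to its parent $\pi$ by an edge labelled $i$, choose $v_\alpha\in\{\pm u_i\}$ with $\langle v_\alpha,z_\pi\rangle\le0$, and put

$$z_\alpha=z_\pi+t_\alpha v_\alpha,\qquad\Sigma_\alpha=z_\pi+[2\ell,3\ell]\,v_\alpha.$$

The choice of signs ensures $\|z_\alpha\|^2\le9\ell^2M<4\Delta/\gamma$.

Let $|\alpha|$ denote the depth of $\alpha$. Put $\rho_\alpha=2^{|\alpha|-M}\rho$ and $B_\alpha=B[z_\alpha,\rho_\alpha]$, where $\rho\in(0,\ell/2)$ is small enough that these balls always lie in $C$. Say that a line *follows* $\Sigma_\alpha$ if the part of $\Sigma_\alpha$ within distance $\rho$ of the line is longer than $\sqrt\rho$. We claim that the following hold with probability tending to one as $\rho\to0$.

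- **(G1)** For all $\alpha$ and $i$, the line $z_\alpha+\mathbb Ru_i$ is more than $2\rho$ away from every node other than $\alpha$ and its neighbor along label $i$.
- **(G2)** No line follows two different segments $\Sigma_\alpha$.

A nontrivial tree path that is not a single edge labelled $i$ contains an edge not parallel to $u_i$. For each fixed pattern of signs, the length of that edge is continuously distributed and independent of the other lengths. So, almost surely, $z_\alpha+\mathbb Ru_i$ contains no node other than those excepted in (G1). This proves the claim for (G1), and shows that different segments almost surely lie on different lines.

If a line follows a segment, then the whole segment is within $\rho+2\ell\sqrt\rho$ of it, because the displacement from the line is affine along the segment. For small $\rho$ this cannot hold for two fixed non-collinear segments. The claim for (G2) follows.

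*Step 2: the instances.* Fix a smooth $\psi:\mathbb R^n\to[0,1]$, supported in the open unit ball and equal to $1$ on $B[0,1/2]$. For a subtree $\mathcal S$ containing the root, define

$$f_{\mathcal S}(x)=1-\sum_{\alpha\in\mathcal S}\big(1+5\gamma\ell^2|\alpha|\big)\,\psi\Big(\frac{x-z_\alpha}{\rho_\alpha}\Big).$$

Under (G1) the balls are disjoint. Hence $f_{\mathcal S}(0)=0$, $f_{\mathcal S}\ge-\Delta$, and each point with $f_{\mathcal S}\le0$ lies in a ball of $\mathcal S$.

Let $x\in B_\pi$, and let $\alpha\in\mathcal S$ be a child of $\pi$. The point $x+t_\alpha v_\alpha$ lies within $\rho_\alpha/2$ of $z_\alpha$, and $t_\alpha\le3\ell\le r$. Thus

$$f_{\mathcal S}(x+t_\alpha v_\alpha)+\frac\gamma2t_\alpha^2\le-5\gamma\ell^2(|\pi|+1)+\frac92\gamma\ell^2<-5\gamma\ell^2|\pi|.\tag{6.1}$$

By (G1) and $2\rho<\ell$, the segment $x+[0,\ell]v_\alpha$ meets no ball except $B_\pi$. So $f_{\mathcal S}\ge-5\gamma\ell^2|\pi|$ on this segment, and the stepsize along $v_\alpha$ exceeds $\ell$. Consequently,

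$$\mathcal O(x)>\nu\ell^2\quad\text{on }B_\pi,\text{ if $\pi$ has $\nu\ge1$ children in }\mathcal S.\tag{6.2}$$

*Step 3: a simulated run.* Regard the output as an additional query, namely a line through the returned point. Maintain a subtree $\mathcal D$ of *discovered* nodes, initially the root.

Suppose that a query follows $\Sigma_\alpha$ for some undiscovered $\alpha$ whose parent is discovered. The first such node, in a fixed order, is said to be *probed*. A rule specified below either adds it to $\mathcal D$ or rejects it permanently, without inspecting undiscovered lengths. After this update, if any, the query is answered according to $f_{\mathcal D}$. Conditionally on the simulated history, the undiscovered lengths remain independent and uniform. Consider the event

- **(G3)** Whenever a query meets the ball of an undiscovered node $\alpha$, the parent of $\alpha$ is already discovered and the query follows $\Sigma_\alpha$.

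Fix a query and an undiscovered node $\alpha$. If its parent is discovered and $\Sigma_\alpha$ is not followed, the query meets $B_\alpha$ with conditional probability at most $\sqrt\rho/\ell$.

Suppose instead that the parent is undiscovered. Let $2\vartheta$ be the smallest angle between the lines $\mathbb Ru_i$. The last two edges leading to $\alpha$ have undiscovered lengths, and one of them makes an angle of at least $\vartheta$ with the query. For fixed signs and fixed other lengths, $z_\alpha$ is within $\rho$ of the query only if the length of this edge lies in an interval of size $2\rho/\sin\vartheta$. Summing over the signs bounds the conditional probability by $2^{M+1}\rho/(\ell\sin\vartheta)$.

The numbers of nodes and queries do not depend on $\rho$. Hence the intersection $G$ of (G1)–(G3) has probability tending to one. On $G$, each query meets only balls of previously discovered nodes and possibly the ball of the probed node.

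It follows that, on $G$, the simulation coincides with the true run on $f_{\mathcal S}$ for every subtree $\mathcal S$ that contains the final $\mathcal D$ and no rejected node. Moreover, an output with $f_{\mathcal S}\le0$ lies in a discovered ball.

*Step 4: proof of (a).* Take $\ell^2=\varepsilon$. Let $\mathcal S$ be a uniformly random root-to-leaf path, independent of everything else, and accept a probed node exactly when it belongs to $\mathcal S$. By (6.2), success on $G$ requires $M$ acceptances.

Given the history, the next node of the path is uniform among the unrejected children of the deepest discovered node. A probe made when fewer than $q/2$ of its siblings have been rejected is therefore accepted with probability at most $2/q$. Every other acceptance is preceded by at least $q/2$ rejections of its siblings. The expected number of acceptances is thus at most $4(N+1)/q$. Markov's inequality, followed by $\rho\to0$, gives

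$$\frac12\le\frac{4(N+1)}{qM}.$$

Since $q\ge s/3$, this proves (a).

*Step 5: proof of (b).* Take $\ell^2=2\varepsilon/q$, so that $M\ge\lfloor s\Delta/(30\gamma\varepsilon)\rfloor$. At each node, reject the first $\lfloor q/2\rfloor$ distinct children that are probed, and accept the others. Fix $\rho$ and lengths for which $G$ holds. Let $\mathcal S$ be obtained from the full tree by deleting the rejected nodes and their descendants.

Every node of $\mathcal S$ of depth below $M$ keeps at least $q/2$ children, so $\mathcal O>\varepsilon$ on its ball by (6.2). The algorithm succeeds on $f_{\mathcal S}$, and therefore discovers a node of depth $M$. At each of the $M$ ancestors of that node, more than $q/2$ children were probed. Hence $N+1\ge qM/2$, which proves (b).

*Step 6: proof of (c).* Keep $\ell$ and $M$ as in Step 5, and fix $\rho$ and lengths satisfying (G1). Build $\mathcal S$ from the root as follows. At a node $\pi$, read the list of directions cyclically, starting from $v_\pi$ (from anywhere at the root). Keep the $\lceil q/2\rceil$ children whose directions come last. By (6.2), $\mathcal O>\varepsilon$ on all balls of $\mathcal S$ of depth below $M$.

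The iterates of RFDS stay in the balls of $\mathcal S$. By (G1), a step can change balls only along a tree edge. By (6.1) and monotonicity, the method never returns to a parent.

Within the ordered part of a cycle, two successive changes of ball are more than $q/2\ge s/6$ list positions apart, because the directions of the discarded children lie between them. This part therefore contains at most six changes, and the random first direction adds at most one. The depth after $k$ cycles is at most $7k$, which proves (c). □
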